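# A Short Proof of the Asymmetric Maximum-Margin Bias by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunin, Yamamura, Ma and Ganguli showed that gradient flow on a quasi-homogeneous network selects a KKT point of a margin problem in which only the highest-rate parameters are penalized. We give a short proof of their theorem under the same assumptions, allowing nonsmooth networks and parameters of rate zero. A weighted time integral of the velocity produces the exact KKT multipliers, and one integration by parts explains why the lower-rate parameters leave the objective. The proof needs no gradient alignment, approximate KKT points or constraint qualification. The same argument shows that their Cascading Minimization conjecture holds exactly when the normalized limit separates the data. A two-parameter example shows that this condition can fail.

## 1 Introduction

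A network trained on an exponential loss keeps moving after it fits the data, and its limiting classifier is determined by how its parameters escape to infinity. Kunin et al. (2023) described this limit for *quasi-homogeneous* models, in which different parameters scale at different rates. The class includes networks with biases and normalization layers. They proved that the rescaled limit is a Karush–Kuhn–Tucker (KKT) point for minimizing the norm of the highest-rate parameters under margin constraints.

Their proof studies the velocity at carefully chosen instants. It bounds the growth of a normalized margin in terms of an angle and extracts times at which that angle tends to zero. It then builds approximate multipliers at those times, estimates two KKT residuals, verifies a constraint qualification, and invokes a limit theorem of Dutta et al. (2013).

In this work we replace all of these steps by an integral. At late times the rescaled velocity is close to a fixed compact convex set, so its averages are close to that set too. With the right weight, the limiting direction of these averages can be computed directly, and the result is the KKT equation. Beyond calculus, we use only basic properties of the Clarke subdifferential, stated in Section 3.

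## 2 Background and Related Work

**Proofs by alignment.** Lyu & Li (2020) extended the maximum-margin bias of logistic regression (Soudry et al., 2018) to homogeneous networks, by the scheme that Kunin et al. later adapted. Alignment also underlies the analyses of steepest descent (Tsilivis et al., 2025), momentum methods (Gronich & Vardi, 2026) and mirror flow (Jacobs & Montúfar, 2026) on homogeneous networks. We keep one idea of Lyu & Li, the monotonicity of the soft normalized margin. Kunin et al. extended it to quasi-homogeneous models, and we reprove the weak form we need in a few lines.

**Proofs by integration.** Reading the limit direction from accumulated gradients is an older idea, and it is the closest precedent for our argument. Gunasekar et al. (2018) treat homogeneous polynomial parameterizations of linear predictors, assuming that the gradients converge in direction. Nacson et al. (2019) treat smooth homogeneous models under a linear independence condition. Multipliers appear as time integrals in Pesme et al. (2024) for linear models and in Sheen et al. (2024) for one-layer attention. What we add is a matrix weight that makes integration work with unequal rates. Averaging inside a convex set also removes any need for the gradients to converge.

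**Other approaches.** Schechtman & Schreuder (2025) analyze homogeneous networks through stochastic approximation of differential inclusions. Cai et al. (2025) study near-homogeneous networks, whose limiting problem involves the full Euclidean norm. Neither result contains the quasi-homogeneous theorem, for which the original proof is the only one we know.

## 3 Quasi-Homogeneous Models and the Soft Margin

Fix data $(x_i,y_i)_{i\in[n]}$ with $y_i\in\{-1,1\}$ and a model $f(x;\theta)$ with $\theta\in\mathbb R^m$. Write $q_i(\theta)=y_if(x_i;\theta)$ and $q_{\min}=\min_i q_i$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ have non-negative entries, called *rates*, with $\lambda:=\max_j\lambda_j>0$. For $r>0$ and $c\in\mathbb R$, we write $r^{\Lambda-c}$ for $\operatorname{diag}(r^{\lambda_j-c})$.

**Definition 3.1** (Kunin et al., 2023). The model is *$\Lambda$-quasi-homogeneous* if $f(x;r^\Lambda\theta)=rf(x;\theta)$ for all $x$, $\theta$ and $r>0$. We put $\psi_\alpha(\theta)=e^{\alpha\Lambda}\theta$.

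**Normalization.** Let $P$ be the projection onto the coordinates of rate $\lambda$, and set
$$\|\theta\|_\Lambda^2=\sum_j\lambda_j\theta_j^2,\qquad \|\theta\|_{\Lambda_{\max}}^2=\lambda\|P\theta\|^2 .$$
If $\|\theta\|_\Lambda>0$, then $\|e^{-\tau\Lambda}\theta\|_\Lambda$ decreases strictly from $\infty$ to $0$ as $\tau$ runs over $\mathbb R$. So there is a unique way to write $\theta=e^{\tau\Lambda}\hat\theta$ with $\|\hat\theta\|_\Lambda=1$.

**Subgradients.** For a locally Lipschitz $q$, the Clarke subdifferential $\partial q(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. We use two textbook facts (Clarke, 1983, Propositions 2.1.2 and 2.1.5, Theorems 2.3.9 and 2.5.1).

- The set $\partial q(\theta)$ is nonempty, compact and convex. It is *upper semicontinuous*: every $\varepsilon$-neighborhood of it contains $\partial q(z)$ for all $z$ close enough to $\theta$.
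- If $F$ is $C^1$, then $\partial\big(F(q_1,\dots,q_n)\big)\subseteq\sum_i\frac{\partial F}{\partial q_i}\,\partial q_i$.

Differentiating Definition 3.1 gives the scaling and Euler identities of Kunin et al. (see App. A). For every $v\in\partial q_i(\theta)$ and $r>0$,
$$r^{\Lambda-1}v\in\partial q_i(r^{-\Lambda}\theta),\qquad \langle v,\Lambda\theta\rangle=q_i(\theta).\tag{1}$$

**Soft margin.** Define $s=-\log\sum_ie^{-q_i}$ and $p_i=e^{s-q_i}$. The $p_i$ are positive and sum to one, and
$$s\le q_{\min}\le s+\log n.\tag{2}$$

## 4 The Maximum-Margin Bias Follows from Averaging

We work under the seven assumptions of Kunin et al.

- **A1** (*Quasi-homogeneity*). The model is $\Lambda$-quasi-homogeneous.
- **A2** (*Regularity*). Each $q_i$ is locally Lipschitz and admits a chain rule. That is, along any locally absolutely continuous curve $z$, for almost every $t$, we have $\frac{d}{dt}q_i(z)=\langle v,\dot z\rangle$ for all $v\in\partial q_i(z)$.
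- **A3** (*Exponential loss*). $\mathcal L=\frac1n\sum_ie^{-q_i}=e^{-s}/n$.
- **A4** (*Gradient flow*). The curve $\theta(t)$ is locally absolutely continuous, and $\dot\theta\in-\partial\mathcal L(\theta)$ for almost every $t$.
- **A5** (*Strong separability*). At some time $t_0$ we have $\mathcal L<1/n$, or equivalently $s>0$.
- **A6** (*Normalized convergence*). The limit $\bar\theta=\lim_{t\to\infty}\hat\theta(t)$ exists.
- **A7** (*Conditional separability*). For some $\kappa>0$, every $\theta$ with $q_{\min}(\theta)>0$ has $\|\hat\theta\|_{\Lambda_{\max}}\ge\kappa$.

A curve that solves the inclusion at every time has locally bounded derivative, so A4 covers it. Statements involving the velocity are understood outside a null set of times.

**Theorem 4.1** (Kunin et al., 2023, Theorem 4.1). *Assume A1–A7. Then for some $\alpha\in\mathbb R$, the point $\theta^*=\psi_\alpha(\bar\theta)$ is a first-order KKT point of*
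$$\text{minimize }\ \tfrac12\|\theta\|_{\Lambda_{\max}}^2\quad\text{subject to }\ q_i(\theta)\ge1\ \ \forall i\in[n].\tag{P}$$
*That is, $\theta^*$ is feasible, and there are $\mu_i\ge0$ and $k_i\in\partial q_i(\theta^*)$ such that $\lambda P\theta^*=\sum_i\mu_ik_i$, with $\mu_i=0$ whenever $q_i(\theta^*)>1$.*

**Intuition.** Let $K$ be the convex hull of the subgradients of the active constraints at $\theta^*$. The KKT equation asks that $K$ meet the ray through $P\theta^*$. By (1), the weighted velocity $s^{\Lambda-\lambda}\dot\theta$ is a positive multiple of a vector near $K$, and so is its integral over late times. The weight equals one on the highest-rate coordinates, where the integral recovers $P\theta$. It decreases on the other coordinates, where the integral is at most of the order of those slower parameters. Hence the direction of the integral tends to that of $P\theta^*$.

**Structure of the proof.** The first lemma shows that the soft margin is the right scale for the trajectory. Put $\gamma=q_{\min}(\bar\theta)$.

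**Lemma 4.1** (Scale). *Assume A1–A5.*

*(a) On $[t_0,\infty)$, the soft margin $s$ is positive, non-decreasing and unbounded.*

*(b) If A6 holds and $\gamma>0$, then $s^{-\Lambda}\theta\to\theta^*:=\gamma^{-\Lambda}\bar\theta$.*

*(c) If A6 and A7 hold, then $\gamma>0$ and $P\bar\theta\ne0$.*

The second lemma is a fact about curves, with no model or loss in it.

**Lemma 4.2** (Averaging). *Let $\theta(t)\in\mathbb R^m$ and $s(t)>0$ be locally absolutely continuous on $[t_0,\infty)$, with $s$ non-decreasing and unbounded. Suppose that $s^{-\Lambda}\theta\to\theta^*$ with $P\theta^*\neq0$, and that*
$$s^{\Lambda-\lambda}\dot\theta=w\,g,$$
*where $w(t)>0$ is continuous and $\operatorname{dist}(g(t),K)\to0$ for a compact convex set $K$. Then $cP\theta^*\in K$ for some $c\ge0$.*

The lemmas are proved in App. B and App. C, and App. D deduces the theorem. App. F covers multi-class cross-entropy.

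## 5 Cascading Minimization Holds When the Limit Separates the Data

Without A7, the highest-rate parameters may vanish in the limit. Conjecture 5.1 of Kunin et al. predicts that a lower rate then takes over. It asserts that under A1–A6 there is a $\tilde\lambda$ for which some $\psi_\alpha(\bar\theta)$ is a KKT point of
$$\text{minimize }\ \frac{\tilde\lambda}{2}\sum_{j:\lambda_j=\tilde\lambda}\theta_j^2\quad\text{subject to }\ q_i(\theta)\ge1\ \ \forall i,\qquad\theta_j=0\ \text{ if }\lambda_j>\tilde\lambda.\tag{P$'$}$$
Feasibility requires $\gamma>0$, because $q_{\min}(\psi_\alpha(\bar\theta))=e^\alpha\gamma$. Applying Lemma 4.2 to a subset of the coordinates shows that nothing more is required.

**Theorem 5.1** (Cascading). *Assume A1–A6, and let $\tilde\lambda=\max\{\lambda_j:\bar\theta_j\ne0\}$. If $\gamma>0$, then $\gamma^{-\Lambda}\bar\theta$ is a first-order KKT point of (P$'$). However, A1–A6 do not imply $\gamma>0$, so the conjecture is false without this condition.*

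The proof is in App. E.

## 6 Conclusion

The asymmetric maximum-margin bias follows from a Cauchy–Schwarz inequality, which fixes the scale of the trajectory, and an integration by parts, which gives stationarity. The argument leaves two matters open.

**Normalized convergence.** Like the original theorem, we assume A6. Ji & Telgarsky (2020) prove it for definable homogeneous networks, and it would be useful to know when it holds with unequal rates.

**Finite time.** The alignment method also bounds the KKT residuals at a given time in terms of the angle at that time. Our proof concerns only the limit, and a quantitative version would need a rate in A6.

## A The Scaling Identities

Suppose $q_i$ is differentiable at $\theta$. By the identity $q_i(r^{-\Lambda}\theta)=r^{-1}q_i(\theta)$, it is also differentiable at $r^{-\Lambda}\theta$, with gradient $r^{\Lambda-1}\nabla q_i(\theta)$. Differentiating the same identity in $r$ at $r=1$ gives $\langle\nabla q_i(\theta),\Lambda\theta\rangle=q_i(\theta)$. Both relations pass to limits and convex combinations, which proves (1).

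## B Proof of Lemma 4.1

By A3, A4 and the second fact about subgradients,
$$\dot\theta=\mathcal L\,h,\qquad h=\sum_ip_ih_i,\qquad h_i\in\partial q_i(\theta).\tag{3}$$

**(a)** The chain rule gives $\dot s=\sum_ip_i\langle h_i,\dot\theta\rangle=\mathcal L\|h\|^2\ge0$. So $s\ge s(t_0)>0$ for $t\ge t_0$, and we consider only such $t$. By (1) and (2),
$$\langle h,\Lambda\theta\rangle=\sum_ip_iq_i\ge s.$$
In particular $\rho:=\|\theta\|_\Lambda$ is positive, and $\rho\dot\rho=\mathcal L\langle h,\Lambda\theta\rangle\ge\mathcal Ls$. Cauchy–Schwarz and $\|\Lambda\theta\|^2\le\lambda\rho^2$ now give
$$s\rho\dot\rho\le\mathcal L\langle h,\Lambda\theta\rangle^2\le\mathcal L\|h\|^2\lambda\rho^2=\lambda\rho^2\dot s.$$
Thus $\dot\rho/\rho\le\lambda\dot s/s$, and so for some constant $C$,
$$\rho\le Cs^\lambda.\tag{4}$$
If $s$ were bounded, then $\mathcal Ls=se^{-s}/n$ would stay above a positive constant. Then $\rho\dot\rho\ge\mathcal Ls$ would force $\rho\to\infty$, contradicting (4).

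**(b)** Write $\theta=e^{\tau\Lambda}\hat\theta$ and $r=e^\tau/s$. By (2) and part (a),
$$r\,q_{\min}(\hat\theta)=q_{\min}(\theta)/s\to1.\tag{5}$$
By A6, $q_{\min}(\hat\theta)\to\gamma$. If $\gamma>0$, then $r\to1/\gamma$, and so $s^{-\Lambda}\theta=r^\Lambda\hat\theta\to\gamma^{-\Lambda}\bar\theta$.

**(c)** Since $q_{\min}(\theta)\ge s>0$, A7 gives $\|\hat\theta\|_{\Lambda_{\max}}\ge\kappa$. Hence $P\bar\theta\ne0$. Together with (4), it also gives
$$\kappa e^{\lambda\tau}\le\|\theta\|_{\Lambda_{\max}}\le\rho\le Cs^\lambda.$$
So $r$ is positive and bounded, and (5) forces $\gamma>0$. ∎

## C Proof of Lemma 4.2

Fix $\varepsilon>0$, and let $K_\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$, which is compact and convex. Choose $a$ such that $g(t)\in K_\varepsilon$ for almost every $t\ge a$. For $T>a$, set
$$V(T)=\int_a^Ts^{\Lambda-\lambda}\dot\theta\,dt=\int_a^Tw\,g\,dt.$$
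The weighted average $k(T)=V(T)/\int_a^Tw\,dt$ lies in $K_\varepsilon$.

We compute $V$ by coordinates. If $\lambda_j=\lambda$, then
$$V_j(T)=\theta_j(T)-\theta_j(a)=s(T)^\lambda\big(\theta_j^*+o(1)\big).$$
If $\lambda_j<\lambda$, then $\phi=s^{\lambda_j-\lambda}$ is positive and non-increasing, so integration by parts gives
$$|V_j(T)|=\Big|\big[\phi\theta_j\big]_a^T-\int_a^T\dot\phi\,\theta_j\,dt\Big|\le2\phi(a)\max_{[a,T]}|\theta_j|=O\big(s(T)^{\lambda_j}\big).$$
The last step uses that $s^{-\lambda_j}\theta_j$ is bounded and $s$ is non-decreasing. Since $s\to\infty$, the two cases show that
$$s(T)^{-\lambda}V(T)\to P\theta^*\ne0.$$

The direction of $k(T)$ therefore tends to that of $P\theta^*$. By compactness $k(T)$ has a cluster point in $K_\varepsilon$, and this point lies on the closed ray $R=\{cP\theta^*:c\ge0\}$. So $\operatorname{dist}(K,R)\le\varepsilon$ for every $\varepsilon>0$. As $K$ is compact and $R$ is closed, they intersect. ∎

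## D Proof of Theorem 4.1

By Lemma 4.1, $u:=s^{-\Lambda}\theta$ converges to $\theta^*=\psi_{-\log\gamma}(\bar\theta)$, and $P\theta^*\ne0$. Since $q_{\min}(\theta^*)=1$, this point is feasible. Let
$$S=\{i:q_i(\theta^*)=1\},\qquad K=\operatorname{conv}\bigcup_{i\in S}\partial q_i(\theta^*).$$
The set $K$ is compact and convex, and (1) gives
$$\langle k,\Lambda\theta^*\rangle=1\quad\text{for all }k\in K.\tag{6}$$

By (3) and (1),
$$s^{\Lambda-\lambda}\dot\theta=\mathcal Ls^{1-\lambda}\,g,\qquad g=\sum_ip_ig_i,\qquad g_i=s^{\Lambda-1}h_i\in\partial q_i(u).\tag{7}$$
Upper semicontinuity gives $\operatorname{dist}(g_i,\partial q_i(\theta^*))\to0$ for every $i$, so the $g_i$ are eventually bounded. For $i\notin S$ we have $p_i=e^{-s(q_i(u)-1)}\to0$. Hence $\operatorname{dist}(g,K)\to0$.

Lemma 4.2 now gives $cP\theta^*\in K$ for some $c\ge0$, and (6) excludes $c=0$. Each $\partial q_i(\theta^*)$ is convex, so we can write
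$$cP\theta^*=\sum_{i\in S}\pi_ik_i,\qquad \pi_i\ge0,\quad k_i\in\partial q_i(\theta^*).$$
Take $\mu_i=\lambda\pi_i/c$ for $i\in S$. For $i\notin S$, take $\mu_i=0$ and any $k_i\in\partial q_i(\theta^*)$. These are the required multipliers. ∎

## E Proof of Theorem 5.1

**A separating limit.** Suppose $\gamma>0$. By Lemma 4.1(a) and (b), $s\to\infty$ and $s^{-\Lambda}\theta\to\theta^*=\gamma^{-\Lambda}\bar\theta$. This point is feasible for (P$'$), and $\tilde\lambda>0$ because $\|\bar\theta\|_\Lambda=1$. Define $K$ and $g$ as in App. D. The derivations of (6), (7) and $\operatorname{dist}(g,K)\to0$ apply unchanged, since they do not use $P\theta^*\ne0$.

Let $Q$ project onto the coordinates of rate at most $\tilde\lambda$, and $\tilde P$ onto those of rate exactly $\tilde\lambda$. Then $\tilde P\theta^*\ne0$, and (7) gives
$$s^{\Lambda-\tilde\lambda}Q\dot\theta=\mathcal Ls^{1-\tilde\lambda}\,Qg.$$
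Apply Lemma 4.2 in the range of $Q$, to the curve $Q\theta$ and the set $QK$. It yields $k\in K$ and $c\ge0$ with $Qk=c\tilde P\theta^*$. Since $Q\theta^*=\theta^*$, equation (6) gives $\langle Qk,\Lambda\theta^*\rangle=1$, so $c>0$.

The vector $\tilde\lambda\tilde P\theta^*-(\tilde\lambda/c)k$ is therefore supported on the coordinates of rate greater than $\tilde\lambda$. Its entries serve as the multipliers of the equality constraints, which may have either sign. Expanding $k$ as in App. D gives the multipliers of the margin constraints.

**A limit that does not separate.** Let $\theta=(a,b)$, and for inputs $(\xi_1,\xi_2)\in\mathbb R^2$ let $f=\xi_1ab+\xi_2b^3$. Take the data points $(1,0)$ and $(0,1)$, both with label $1$. Then $q_1=ab$ and $q_2=b^3$. The model is smooth and quasi-homogeneous, and the only possible rates are $\Lambda=\operatorname{diag}(2/3,1/3)$.

Start at $a=b=1$, where $\mathcal L=e^{-1}<1/2$. The flow is
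$$2\dot a=be^{-ab},\qquad2\dot b=ae^{-ab}+3b^2e^{-b^3}.$$
Both velocities are positive and bounded on $\{a,b\ge1\}$, so the solution exists for all time and A1–A5 hold. Moreover $\frac d{dt}(b^2-a^2)=3b^3e^{-b^3}>0$, so $1\le a\le b$.

By Lemma 4.1(a), $b^3\ge s\to\infty$. The normalized coordinate $\hat b=e^{-\tau/3}b$ is at most $\sqrt3$, so $\tau\to\infty$. Thus $\hat a/\hat b=e^{-\tau/3}a/b\to0$, and $\hat\theta\to(0,\sqrt3)$. Hence A6 holds, but $\gamma=0$. ∎

## F Extension to Multi-class Cross-Entropy

Kunin et al. also extend their theorem to several classes. This case follows from the proof above by expanding a product. Let each logit $f_c$ satisfy A1 and A2. For $c\ne y_i$, put $q_{ic}=f_{y_i}(x_i;\theta)-f_c(x_i;\theta)$, and let
$$\mathcal L=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-q_{ic}}\Big).$$
Assume A4, A6 and A7 with $q_{\min}=\min q_{ic}$, and assume $\mathcal L(\theta(t_0))<(\log2)/n$. We have
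$$e^{n\mathcal L}-1=\prod_i\Big(1+\sum_{c\ne y_i}e^{-q_{ic}}\Big)-1=\sum_Ae^{-q_A},\qquad q_A=\sum_{(i,c)\in A}q_{ic},$$
where $A$ ranges over the nonempty sets of pairs $(i,c)$ with at most one pair for each $i$.

The functions $q_A$ satisfy A1 and A2, and they are all positive exactly when the $q_{ic}$ are. Their soft margin $s=-\log(e^{n\mathcal L}-1)$ is positive at $t_0$. Equation (2) holds with $n$ replaced by the number of sets $A$. Since $\mathcal L=\frac1n\log(1+e^{-s})$, equation (3) holds with the prefactor $\mathcal L$ replaced by $1/(n(1+e^s))$.

Our proofs use only that this prefactor is a positive continuous function of $s$. So some $\psi_\alpha(\bar\theta)$ is a KKT point of (P) with the constraints $q_A\ge1$. At a feasible point $q_A\ge|A|$, so only singletons can carry nonzero multipliers. This is the KKT condition for the constraints $q_{ic}\ge1$. ∎
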